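# The Limits of Learning Equivariance by Regularization in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be pushed towards a symmetry by penalizing its failure to respect that symmetry. For invariance, Duan and Montúfar (2025) found this approach to be benign in linear networks with a bottleneck: on generic data there is one local minimum, and it moves continuously with the strength of the penalty. They suggested that their results carry over to equivariance. We show that both properties fail, and we determine by how much. For every group with a nontrivial orthogonal representation, we construct a linear autoencoder in dimension $d$ whose penalized loss has $2^{\Omega(d^2)}$ local minima and whose regularization path has $2^{\Omega(d^2)}$ jumps. At each jump, the optimal network switches between keeping and discarding one fixed feature. The example has noiseless equivariant labels and nearly white inputs, and it survives all small perturbations of the data. We also prove matching upper bounds of $2^{O(d^2)}$. For the group of order two, data augmentation on generic data has a single local minimum, which is the hard-wired optimum.

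## 1 Introduction

A known symmetry can be built into a model, taught through augmented data, or encouraged by a penalty. The penalty is attractive because it needs neither a special architecture nor additional samples. It also has a tuning parameter $\lambda$, which one hopes will move the solution gradually from the unconstrained model to the symmetric one.

Duan and Montúfar (2025) justified this hope for *invariant* linear networks with a bottleneck and the square loss. They reduced the penalized problem to one singular value decomposition and deduced that it has a unique local minimum and a continuous regularization path. They also remarked that all their results extend to *equivariant* networks through a tensor product of representations (their Section 2.2 and Appendix A.2).

The tensor product does turn equivariance of a matrix into invariance of its vectorization. However, their reduction relies on the penalty acting on one side of the matrix, so that a change of variables can absorb it without affecting the rank. An equivariance penalty acts on both sides. We ask how complicated the landscape and the regularization path can become as a result. The answer is exponential in the number of *parameters* of the network, already for a single reflection.

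### 1.1 Contributions

- We construct open sets of data on which the penalized loss has $2^{\Omega(d^2)}$ local minima and the regularization path has $2^{\Omega(d^2)}$ jumps, each of size at least $0.98$. All the jumps can be placed in any prescribed interval of values of $\lambda$ (Theorem 3.1).
- We prove that, for generic data and any group, both numbers are at most $2^{O(d^2)}$ (Theorem 3.4).
- For the group of order two and a bottleneck of width $r=d/2$, we separate the three approaches. Data augmentation has one local minimum, hard-wiring has $r+1$, and regularization can have $2^{\Theta(r^2)}$ (Proposition 3.6).

### 1.2 Related Work

**Loss landscapes.** The square loss of a fully connected linear network has no spurious local minima (Baldi and Hornik, 1989; Trager et al., 2020). Other quadratic losses on rank-bounded matrices can be difficult. Weighted low-rank approximation is NP-hard (Gillis and Glineur, 2011), and matrix completion can have exponentially many spurious minima (Yalçın et al., 2022). Those constructions choose a pattern of weights or of missing entries. In our problem the group dictates the penalty, and only the input covariance is designed.

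**Regularization paths.** The paths of the Lasso and of the support vector machine can have exponentially many linear pieces (Mairal and Yu, 2012; Gärtner et al., 2012). These problems are convex, and the pieces join continuously. We count discontinuities of the optimal predictor.

**Equivariance, regularization, and data augmentation.** The closest work is Duan and Montúfar (2025), whose setting we adopt. Kohn et al. (2025) showed that rank-bounded equivariant maps typically form a reducible variety, and solved the hard-wired problem on each component. Chlon and Chlon (2026) showed that a rank bound forces optimal models to break symmetry when it cuts through an irreducible block. That mechanism needs blocks of dimension at least two, whereas ours also applies to a reflection. Xie and Smidt (2025) found spurious minima caused by hard equivariance constraints in nonlinear networks. Nordenfors and Flinth (2025) used a penalty together with augmentation to stabilize equivariant parameters. To our knowledge, no earlier work bounds the number of minima or jumps created by an equivariance penalty.

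**Techniques.** We transfer minima through limits as in $\Gamma$-convergence (Kohn and Sternberg, 1989). Creating interactions at second order is the idea behind perturbative gadgets (Kempe et al., 2006). The quadratic exponent rests on the theorem of Vakil (2006) that all solutions of a Schubert problem can be real. We count these solutions with a dimension argument of the kind used for large Littlewood–Richardson coefficients (Pak et al., 2019).

## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$, and $\|\cdot\|$ denotes the Frobenius norm. *Generic* means outside a set of Lebesgue measure zero. The set of symmetric involutions is
$$\operatorname{Inv}_m=\{S\in\mathbb R^{m\times m}: S=S^{\mathrm T},\ S^2=I\}.$$

### 2.1 Equivariance Penalties

Let $\mathcal G$ be a group generated by $g_1,\dots,g_M$, with orthogonal representations $\rho_{\mathcal X}$ on $\mathbb R^{d_0}$ and $\rho_{\mathcal Y}$ on $\mathbb R^{d_L}$. For a compact Lie group, it suffices that the $g_i$ generate a dense subgroup. The penalty
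$$\mathcal R(W)=\sum_{i=1}^M\|W\rho_{\mathcal X}(g_i)-\rho_{\mathcal Y}(g_i)W\|^2$$
vanishes exactly on equivariant maps. When $\rho_{\mathcal Y}$ is trivial, it is the penalty of Duan and Montúfar.

### 2.2 Deep Linear Networks

A linear network whose narrowest layer has width $r$ represents the set $\mathcal M_r$ of $d_L\times d_0$ matrices of rank at most $r$. We count local minima in $\mathcal M_r$. By continuity, every factorization of such a minimum is a local minimum in parameter space, at any depth.

For $n$ samples with inputs $X$ and labels $Y$, put $\Sigma=XX^{\mathrm T}/n$ and $C=YX^{\mathrm T}/n$. We assume $\Sigma\succ0$ and call $(\Sigma,C)$ the *data*. Every such pair is realized by samples whenever $n\ge d_0$, so a nonempty open set of data gives a nonempty open set of samples. Up to a constant, the penalized loss $\frac1n\|WX-Y\|^2+\lambda\mathcal R(W)$ equals
$$L_\lambda(W)=\operatorname{tr}(W\Sigma W^{\mathrm T})-2\langle C,W\rangle+\lambda\mathcal R(W),\qquad W\in\mathcal M_r. \tag{1}$$

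*Hard-wiring* minimizes $L_0$ over the equivariant elements of $\mathcal M_r$. For finite $\mathcal G$, *data augmentation* minimizes over $\mathcal M_r$ the group average of $L_0(\rho_{\mathcal Y}(g)^{-1}W\rho_{\mathcal X}(g))$.

### 2.3 Regularization Paths

A *regularization path* is any choice of a global minimizer $\widehat W(\lambda)$ of (1) for each $\lambda>0$. It has a *jump of size at least $s$* at $\lambda_*$ if
$$\limsup_{\lambda\to\lambda_*}\|\widehat W(\lambda)-\widehat W(\lambda_*)\|\ge s.$$
A *tie* is a value of $\lambda$ with more than one global minimizer.

The loss is continuous, and it is coercive uniformly in $\lambda$. Hence minimizers stay bounded, and as $\lambda\to\lambda_*$ they accumulate only at minimizers of $L_{\lambda_*}$. In particular, every discontinuity of a path is a tie.

## 3 Main Results

### 3.1 Lower Bound in Function Space with Regularization

Let $\pi$ be a nontrivial irreducible orthogonal representation of $\mathcal G$, of dimension $D$. For $k\ge2$, set $r=kD$ and
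$$\rho(g)=\operatorname{diag}\big(I_r,\ \pi(g)\otimes I_k\big). \tag{2}$$
This representation acts on $\mathbb R^{d}$ with $d=2r$. The simplest case is the reflection $\operatorname{diag}(I_r,-I_r)$. The following theorem is proved in Appendix A.4.

**Theorem 3.1.** *Suppose that $\rho_{\mathcal X}$ and $\rho_{\mathcal Y}$ both contain $\rho$, and let the rank bound be $r=kD$. Let $\Lambda\subset(0,\infty)$ be a compact interval of positive length. There are an integer*
$$N\ \ge\ \max\Big\{2^{k-1},\ (4/3)^{\lfloor k/10^4\rfloor^2}\Big\}, \tag{3}$$
*a nonempty open set $\mathcal O$ of data, points $\lambda_1<\dots<\lambda_N$ in $\Lambda$, and unit vectors $u,v$ such that the following hold for all data in $\mathcal O$.*

1. *For every $\lambda\in\Lambda$, the loss $L_\lambda$ has at least $N$ local minima in $\mathcal M_r$.*
2. *For every $\lambda\in\Lambda$ and every global minimizer $W$, the prediction $u^{\mathrm T}Wv$ is within $0.01$ of $0$ or of $1$. At $\lambda_j$, all global minimizers give predictions near the same one of these two values, and that value alternates with $j$.*
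3. *Every regularization path has at least $N-1$ jumps of size at least $0.98$ in $\Lambda$.*

*If $\rho_{\mathcal X}=\rho_{\mathcal Y}=\rho$, we can take $u=v$ and choose $\mathcal O$ to contain autoencoder data $Y=X$ with $\Sigma$ arbitrarily close to $I$.*

In the autoencoder case the labels come from the identity map, which is exactly equivariant. The effect therefore needs neither label noise nor a misspecified symmetry.

**Example 3.2.** Consider $14\times14$ images under quarter turns, the input space in the experiments of Duan and Montúfar. This representation contains $49$ copies each of the trivial and the sign representation. For image-to-image networks with a bottleneck of width $49$, there is thus an open set of data with at least $2^{48}$ local minima and $2^{48}-1$ jumps.

**Remark 3.3.** The construction starts from white inputs, for which all equivariant orthogonal projections of rank $r$ are optimal. A small non-equivariant perturbation of $\Sigma$ ranks these projections at second order, with a strength that depends on $\lambda$. We use this effect to simulate a system of interacting involutions in an external field, with $\lambda$ controlling the field. Scalar involutions give a binary counter, and hence the first term in (3). Matrix involutions can encode a Schubert problem with $2^{\Omega(k^2)}$ real solutions, which gives the second.

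### 3.2 Upper Bound in Function Space with Regularization

Let $d_\theta=r(d_0+d_L)$ be the number of parameters of a two-layer network of width $r$. The next theorem is proved in Appendix A.5.

**Theorem 3.4.** *Let the group, the orthogonal representations and the rank bound be arbitrary.*

1. *For all data, the set of ties is a union of at most $2^{O(d_\theta)}$ points and intervals, with an absolute implied constant. For generic data it is finite, so every path has at most $2^{O(d_\theta)}$ discontinuities.*
2. *For each $\lambda>0$ and generic data, $L_\lambda$ has at most $5^{d_\theta}$ local minima in $\mathcal M_r$.*

For $\rho_{\mathcal X}=\rho_{\mathcal Y}=\rho$ we have $d_\theta=d^2$ and $k=d/(2D)$. For fixed $\pi$, the largest numbers of local minima and of jumps that occur throughout an open set of data are therefore both $2^{\Theta(d^2)}$.

**Remark 3.5.** For invariance, the corresponding number of jumps is zero. In the notation of Duan and Montúfar, a tie requires $ZB(\lambda)^{-1}$ to have a repeated positive singular value. This condition has codimension two in $Z$, so generic data avoid it for all $\lambda$ at once.

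Such a genericity condition is needed in their Theorem 3.6, beyond the stated assumption of full rank. Let a reflection negate the last coordinate of $\mathbb R^3$, and take $\Sigma=I$, $C=\operatorname{diag}(2,1,3)$ and $r=1$. The singular values are $2$, $1$ and $3/\sqrt{1+4\lambda}$, so the path jumps at $\lambda=5/16$. A generic perturbation removes this jump. No small perturbation removes those of Theorem 3.1.

### 3.3 Comparison with Data Augmentation and Hard-Wiring

The complexity in Theorem 3.1 comes from the penalty. The following consequence of the Eckart–Young theorem makes this precise. Its hard-wired part follows the componentwise analysis of Kohn et al. (2025), and the proof is in Appendix A.6.

**Proposition 3.6.** *Let the group of order two act on inputs and outputs by $\operatorname{diag}(I_r,-I_r)$, with rank bound $r$. For generic data, data augmentation has exactly one local minimum, hard-wiring has exactly $r+1$, and their global minimizers coincide.*

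## 4 Conclusion

The benign behavior of symmetry penalties in linear networks does not extend from invariance to equivariance. The numbers of local minima and of jumps can be exponential in the number of parameters, and on generic data they cannot grow faster. Even for a reflection, where augmentation and hard-wiring are solved by the same singular value decomposition, the penalized problem attains this worst case.

## 5 Limitations and future work

Our bounds concern the worst case. The open sets may be very small, and we make no claim about typical data or about which minima gradient descent reaches. The constant in the quadratic exponent is far from optimized, so the bound $2^{k-1}$ is the relevant one at practical sizes. Finally, we have matched the bounds when the width is half the dimension. The correct growth for narrow bottlenecks remains open.

## References

- P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2, 1989.
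- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.
- H. Duan and G. Montúfar. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.
- W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.
- B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.
- J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.* 35, 2006.
- K. Kohn, A.-L. Sattelberger and V. Shahverdi. Geometry of linear neural networks: equivariance and invariance under permutation groups. *SIAM J. Matrix Anal. Appl.*, 2025. arXiv:2309.13736.
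- R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh A* 111, 1989.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
- J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15, 1964.
- O. Nordenfors and A. Flinth. Data augmentation and regularization for learning group equivariance. arXiv:2502.06547, 2025.
- I. Pak, G. Panova and D. Yeliussizov. On the largest Kronecker and Littlewood–Richardson coefficients. *J. Combin. Theory A* 165, 2019.
- M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020.
- R. Vakil. Schubert induction. *Ann. of Math.* 164, 2006. arXiv:math/0302296.
- Y. Xie and T. Smidt. A tale of two symmetries: exploring the loss landscape of equivariant models. *NeurIPS*, 2025.
- B. Yalçın, H. Zhang, J. Lavaei and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. *AISTATS*, 2022.

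## A Appendix

### A.1 Staircases and Their Stability

A *family* consists of real functions $F_\lambda$ on a common domain, indexed by a compact interval, together with a *readout* map $\sigma$ from that domain to a Euclidean space.

**Definition A.1.** An *$N$-staircase* for a family consists of pairwise disjoint open sets $O_1,\dots,O_N$ of readouts and a monotone sequence of parameters $\lambda_1,\dots,\lambda_N$ such that:

- **(S1)** For every $\lambda$ and $j$, there is an $x$ with $\sigma(x)\in O_j$ such that $F_\lambda(x)<F_\lambda(y)$ whenever $\sigma(y)\notin\bigcup_iO_i$.
- **(S2)** For every $j$, there is an $x$ with $\sigma(x)\in O_j$ such that $F_{\lambda_j}(x)<F_{\lambda_j}(y)$ whenever $\sigma(y)\notin O_j$.

It is *alternating* if one fixed coordinate $z$ of the readout satisfies $|z-(-1)^j|<0.02$ on $O_j$ for every $j$.

Staircases are preserved if we multiply $F_\lambda$ by a positive function of $\lambda$, add a function of $\lambda$, or reparametrize the interval by a homeomorphism. We use these normalizations freely, and "const" always allows dependence on the parameter.

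Let $F^\varepsilon$ and $F^0$ be families with readouts in the same space, where $\varepsilon$ ranges over positive numbers accumulating at $0$. We write $F^\varepsilon\rightsquigarrow F^0$ if the following hold whenever $\varepsilon_i\to0$ and $\mu_i\to\lambda$:

- **(C1)** If $F^{\varepsilon_i}_{\mu_i}(y_i)$ is bounded above, there is a $y$ such that $\sigma(y)$ is a subsequential limit of $\sigma(y_i)$ and $F^0_\lambda(y)\le\limsup_i F^{\varepsilon_i}_{\mu_i}(y_i)$.
- **(C2)** For every $x$, there are $x_i$ with $\sigma(x_i)\to\sigma(x)$ and $F^{\varepsilon_i}_{\mu_i}(x_i)\to F^0_\lambda(x)$.

**Lemma A.2.** *If $F^\varepsilon\rightsquigarrow F^0$, then every staircase for $F^0$ is a staircase for $F^\varepsilon$ for all small $\varepsilon$.*

*Proof.* Suppose (S1) fails along a sequence $\varepsilon_i\to0$. After passing to a subsequence, it fails for one fixed $j$ at parameters $\mu_i\to\lambda$. Take $x$ from (S1) for $F^0_\lambda$ and $j$, and take $x_i$ from (C2). For large $i$ we have $\sigma(x_i)\in O_j$. The failure of (S1) then gives $y_i$ with $\sigma(y_i)\notin\bigcup_l O_l$ and $F^{\varepsilon_i}_{\mu_i}(y_i)\le F^{\varepsilon_i}_{\mu_i}(x_i)$.

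The complement of $\bigcup_l O_l$ is closed. So (C1) gives $y$ with readout in this complement and $F^0_\lambda(y)\le F^0_\lambda(x)$, a contradiction. The argument for (S2) is the same, with $\mu_i=\lambda_j$ and the complement of $O_j$. ∎

We use two kinds of limits. For the first, let the domain be compact and $\sigma$ continuous. Let $f_\lambda\ge0$ and $h_\lambda$ be jointly continuous, and suppose that $K=\{f_\lambda=0\}$ is nonempty and independent of $\lambda$. Then
$$\varepsilon^{-1}f_\lambda+h_\lambda\ \rightsquigarrow\ h_\lambda|_K . \tag{4}$$
Indeed, sequences with values bounded above accumulate in $K$, which gives (C1), and constant sequences give (C2). The second kind of limit includes a second-order correction.

**Lemma A.3.** *Let $\mathcal M$ be a closed subset of a Euclidean space, with a continuous readout. Let $f_\lambda(x)$, $g(x)$ and $h(x)$ be polynomials. Assume:*

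1. *On $\mathcal M$, the function $f_\lambda$ is nonnegative and coercive uniformly in $\lambda$, and $|g|+|h|\le c(1+f_\lambda)$ for a constant $c$.*
2. *The zero set $K$ of $f_\lambda$ in $\mathcal M$ is independent of $\lambda$. The set $\mathcal M$ is a smooth manifold near $K$, the set $K$ is a compact submanifold, and $g|_K=0$.*
3. *For $x\in K$, the form $q_{\lambda,x}=\frac12\operatorname{Hess}_x(f_\lambda|_{\mathcal M})$ vanishes only on $T_xK$.*

*Then $\varepsilon^{-2}(f_\lambda+\varepsilon g+\varepsilon^2h)\rightsquigarrow F^0$, where*
$$F^0_\lambda(x)=h(x)+\min_{w\in T_x\mathcal M}\big(q_{\lambda,x}(w)+dg_x(w)\big),\qquad x\in K.$$

*Proof.* Both $q_{\lambda,x}$ and $dg_x$ are unchanged by adding a vector of $T_xK$. By compactness, $q_{\lambda,x}$ is uniformly positive definite on the normal spaces of $K$ in $\mathcal M$. In particular, the minimum exists.

Suppose that the rescaled values at $y_i$ are bounded above. By assumption 1, $f_{\mu_i}(y_i)\to0$, so $y_i$ approaches $K$. In a tubular neighborhood, write $y_i=\exp_{x_i}(w_i)$ with $x_i\in K$ and $w_i$ normal to $K$. Taylor's theorem gives, uniformly,
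$$f_{\mu_i}(y_i)=q_{\mu_i,x_i}(w_i)+O(\|w_i\|^3),\qquad g(y_i)=dg_{x_i}(w_i)+O(\|w_i\|^2).$$
The upper bound now forces $\|w_i\|=O(\varepsilon_i)$. Along a subsequence, $x_i\to x$ and $w_i/\varepsilon_i\to w$. The rescaled values then tend to $h(x)+q_{\lambda,x}(w)+dg_x(w)\ge F^0_\lambda(x)$. This proves (C1). For (C2), use the points $\exp_x(\varepsilon_iw)$ with a minimizing $w$. ∎

We will also use a standard fact. The involutions in $\operatorname{Inv}_m$ that commute with an orthogonal representation form a compact manifold, since they are the fixed points of a compact group acting on $\operatorname{Inv}_m$. Its tangent space at $S$ consists of the symmetric equivariant matrices that anticommute with $S$. Its components may have different dimensions.

### A.2 Reduction to Interacting Involutions

Choose block sizes $m_1+\dots+m_p=k$, matrices $M_{ab}\in\mathbb R^{m_a\times m_b}$, and symmetric matrices $B_a\in\mathbb R^{m_a\times m_a}$. The associated *pair model of size $k$* is the family
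$$\Phi_\tau(S_1,\dots,S_p)=\sum_{a<b}\langle M_{ab},S_aM_{ab}S_b\rangle+\tau\sum_a\langle B_a,S_a\rangle,\qquad S_a\in\operatorname{Inv}_{m_a}, \tag{5}$$
with readout $\operatorname{diag}(S_1,\dots,S_p)$.

The matrix $H=\sum_i(I-\pi(g_i))^{\mathrm T}(I-\pi(g_i))$ is positive definite, because $\pi$ has no nonzero fixed vector. Choose the orthonormal basis of $\mathbb R^D$ so that $He_1=\eta e_1$, and define
$$\alpha(\lambda)=\frac12\Big(\frac1{\lambda\eta}+\frac1{2+\lambda\eta}\Big).$$
This function is positive and strictly decreasing. So $J=\alpha(\Lambda)$ is a compact interval of positive length in $(0,\infty)$.

**Proposition A.4.** *Let $\rho_{\mathcal X}=\rho_{\mathcal Y}=\rho$. Give $L_\lambda$ the readout $2W'-I_k$, where $W'$ is the top left $k\times k$ block of $W$. Suppose that a pair model of size $k$ has a staircase on $J$. Then there are data $C=\Sigma$, arbitrarily close to $I$, for which $L_\lambda$ has a staircase on $\Lambda$ with the same sets $O_j$.*

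*Proof.* Put
$$E_0=\operatorname{diag}(I_{m_1},2I_{m_2},\dots,pI_{m_p}),\qquad E=\operatorname{diag}(E_0,0)\in\mathbb R^{r\times r}.$$
The first $k$ coordinates of $\mathbb R^D\otimes\mathbb R^k$ span $e_1\otimes\mathbb R^k$, so $(H\otimes I_k)E=\eta E$.

Let $\mathcal N$ be the compact manifold of pairs $(S,T)\in\operatorname{Inv}_r\times\operatorname{Inv}_r$ such that $T$ commutes with $\pi\otimes I_k$ and $\operatorname{tr}S=\operatorname{tr}T$. For symmetric $A$, define
$$\Psi_\tau(S,T)=\tau\|TE-ES\|^2+\langle A,S\rangle,\qquad (S,T)\in\mathcal N, \tag{6}$$
with readout the top left $k\times k$ block of $S$. We obtain $\Psi$ as a limit of penalized losses, and then $\Phi$ as a limit of families $\Psi$.

**Step 1: from $L$ to $\Psi$.** Take
$$C=\Sigma=I+\varepsilon\widehat E+\varepsilon^2\widehat A,\qquad \widehat E=\begin{pmatrix}0&E\\E&0\end{pmatrix},\qquad \widehat A=\begin{pmatrix}-A/2&0\\0&0\end{pmatrix}.$$
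Then $L_\lambda=f_\lambda+\varepsilon g+\varepsilon^2h+\text{const}$, where
$$f_\lambda=\|W-I\|^2-r+\lambda\mathcal R(W),$$
$$g=\operatorname{tr}\big((W-I)\widehat E(W-I)^{\mathrm T}\big),\qquad h=\operatorname{tr}\big((W-I)\widehat A(W-I)^{\mathrm T}\big).$$

Let $P$ be the orthogonal projection onto an $r$-dimensional space containing the columns of $W$. Then $\|W-I\|^2=\|W-P\|^2+r$. Hence $f_\lambda\ge0$, and its zero set $K$ consists of the equivariant orthogonal projections of rank $r$. By Schur's lemma these have the form $P=\operatorname{diag}(P_1,P_2)$. Writing $P^\perp=I-P$, we get $g(P)=\operatorname{tr}(\widehat EP^\perp)=0$. Assumptions 1 and 2 of Lemma A.3 follow.

A tangent vector to $\mathcal M_r$ at $P\in K$ has the form $\Delta=\Delta_0+U+V^{\mathrm T}$, with $\Delta_0=P\Delta_0P$, $U=P^\perp UP$ and $V=P^\perp VP$. By the Schur complement formula, $\mathcal M_r$ contains a curve $P+s\Delta+s^2UV^{\mathrm T}+O(s^3)$. Expanding along this curve gives
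$$q_{\lambda,P}(\Delta)=\|\Delta_0\|^2+\|U-V\|^2+\lambda\big(\mathcal R(\Delta_0)+\mathcal R(U)+\mathcal R(V)\big),$$
$$dg_P(\Delta)=-2\langle U,Z\rangle,\qquad Z:=P^\perp\widehat EP.$$
The penalty splits in this way because $P$ commutes with $\rho$ and $\mathcal R(V^{\mathrm T})=\mathcal R(V)$. The form $q_{\lambda,P}$ vanishes exactly when $\Delta_0=0$ and $U=V$ is equivariant. These vectors form $T_PK$, so assumption 3 holds.

To compute the limit, write $\mathcal R(W)=\langle W,\mathcal HW\rangle$ with the self-adjoint operator
$$\mathcal HW=\sum_i\big(2W-\rho(g_i)^{\mathrm T}W\rho(g_i)-\rho(g_i)W\rho(g_i)^{\mathrm T}\big).$$
This operator commutes with transposition, and it multiplies the lower left block from the left by $H\otimes I_k$. The matrix $Z$ has zero diagonal blocks, lower left block $P_2^\perp EP_1$, and upper right block $(P_2EP_1^\perp)^{\mathrm T}$. Since $P_2$ commutes with $H\otimes I_k$, we have $\mathcal HZ=\eta Z$.

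Put $\kappa=\lambda\eta$. The convex quadratic $q_{\lambda,P}+dg_P$ is stationary at $\Delta_0=0$, $U=aZ$, $V=bZ$ when
$$(1+\kappa)a-b=1,\qquad (1+\kappa)b=a.$$
These equations give $a=(1+\kappa)/(\kappa(2+\kappa))=\alpha(\lambda)$. The minimum is therefore $-\alpha(\lambda)\|Z\|^2$.

Now set $S=2P_1-I$ and $T=I-2P_2$. The condition $\operatorname{rank}P=r$ becomes $\operatorname{tr}S=\operatorname{tr}T$, so this identifies $K$ with $\mathcal N$. From $TE-ES=2P_2^\perp EP_1^\perp-2P_2EP_1$ we obtain
$$\|TE-ES\|^2=4\big(\|E\|^2-\|Z\|^2\big).$$
Also $h(P)=\frac14\langle A,S\rangle+\text{const}$. By Lemma A.3, the normalized losses converge to $\frac14\Psi_{\alpha(\lambda)}+\text{const}$.

**Step 2: from $\Psi$ to $\Phi$.** We first solve the linear equation $TE=ES$ for arbitrary symmetric $S,T$ with $T$ equivariant. Transposing it gives $ET=SE$. Hence $S$ and $T$ commute with $E^2$, and therefore with $E$. It follows that $(T-S)E=0$, so $S$ and $T$ have the same top left block $S'=\operatorname{diag}(S_1,\dots,S_p)$. Moreover $T(e_1\otimes x)=e_1\otimes S'x$, and the vectors $\pi(g)e_1$ span $\mathbb R^D$. The solutions are thus exactly
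$$S=\operatorname{diag}(S',S''),\qquad T=I_D\otimes S',\qquad S'=\operatorname{diag}(S_1,\dots,S_p). \tag{7}$$

Let $f_\tau=\tau\|TE-ES\|^2$ on $\mathcal N$. Its zero set $K$ consists of the pairs of involutions (7) with $\operatorname{tr}S''=(D-1)\operatorname{tr}S'$. This is a compact submanifold. Every tuple of involutions $(S_1,\dots,S_p)$ occurs, since we may take $S''=I_{D-1}\otimes S'$. On a tangent vector $(\dot S,\dot T)$, the Hessian form is $q=\tau\|\dot TE-E\dot S\|^2$. By (7), it vanishes only on vectors tangent to $K$.

For $a<b$, let $\omega_{ab}=(a^2-b^2)^2/(a^2+b^2)$. Take $A=\delta A_1+\delta^2A_2$, where $A_1,A_2$ are symmetric and supported on the top left $k\times k$ block. There, $A_1$ has zero diagonal blocks and has $(a,b)$ block $\sqrt{2\omega_{ab}}\,M_{ab}$ for $a<b$, while $A_2=\operatorname{diag}(B_1,\dots,B_p)$. Lemma A.3 applies, with small parameter $\delta$, to $g=\langle A_1,S\rangle$ and $h=\langle A_2,S\rangle$.

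It remains to minimize $q+dg$ at a point of $K$. The top left blocks $\dot S',\dot T'$ of a tangent vector are symmetric and anticommute with $S'$, and
$$q\ge\tau\|\dot T'E_0-E_0\dot S'\|^2.$$
Every such pair of blocks is attained with equality by $\dot S=\operatorname{diag}(\dot S',0)$ and $\dot T=I_D\otimes\dot T'$. The minimization therefore separates over pairs of block indices, and the diagonal blocks contribute zero.

For $a<b$, the blocks $U=\dot S'_{ab}$ and $V=\dot T'_{ab}$ range over the subspace $\{U:S_aU=-US_b\}$. Their contribution is
$$\tau\big(\|bV-aU\|^2+\|aV-bU\|^2\big)+2\sqrt{2\omega_{ab}}\,\langle M_{ab},U\rangle .$$
The optimal $V$ is $2abU/(a^2+b^2)$, which turns the first term into $\tau\omega_{ab}\|U\|^2$. The orthogonal projection of $M_{ab}$ onto the subspace is $\frac12(M_{ab}-S_aM_{ab}S_b)$. Minimizing over $U$ therefore gives
$$-\frac2\tau\Big\|\tfrac12(M_{ab}-S_aM_{ab}S_b)\Big\|^2=\frac1\tau\Big(\langle M_{ab},S_aM_{ab}S_b\rangle-\|M_{ab}\|^2\Big).$$
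The limit family is thus $\tau^{-1}\Phi_\tau+\text{const}$. Neither it nor the readout depends on $S''$.

To finish, apply Lemma A.2 twice. First fix $\delta$ so small that $\Psi$ inherits the staircase of $\Phi$. With the resulting $A$, take any sufficiently small $\varepsilon$ in Step 1. ∎

### A.3 Pair Models with Long Staircases

Throughout this section, $J\subset(0,\infty)$ is a compact interval of positive length with midpoint $c$.

**Lemma A.5.** *For $k\ge2$, some pair model of size $k$ has an alternating $2^{k-1}$-staircase on $J$.*

*Proof.* Use $k$ blocks of size one, so that $S_a=s_a\in\{\pm1\}$. Choose $0<\delta<\min J$ with $[c-\delta,c+\delta]\subset J$. Put $w_1=c$ and $w_a=\delta2^{-a}$ for $a\ge2$, and let $\ell=\sum_aw_as_a$. With $M_{ab}=\sqrt{w_aw_b}$ and $B_a=-w_a$, we have
$$\Phi_\tau=\tfrac12(\ell-\tau)^2+\text{const}.$$

The configurations with $s_1=1$ give $2^{k-1}$ distinct values $\tau_1<\tau_2<\cdots$ of $\ell$, all within $\delta/2$ of $c$. They are ordered by binary counting, so $s_k=(-1)^j$ at the $j$th one. The remaining values lie within $\delta/2$ of $-c$. For $\tau\in J$ we have $(\tau+c)-|\tau-c|>\delta$, so each remaining value is farther from $\tau$ than every $\tau_j$.

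For small $\gamma$, the sets
$$O_j=\{|\ell-\tau_j|<\gamma,\ |s_k-(-1)^j|<0.02\}$$
and the parameters $\tau_j$ therefore satisfy (S1) and (S2). ∎

For the quadratic exponent we need a bounded number of matrix conditions with many real solutions. We use the following theorem of Vakil (2006; Proposition 2.4 in the arXiv version). *Given Schubert classes on a Grassmannian whose codimensions add up to its dimension, there are real flags for which the corresponding Schubert varieties intersect in distinct real points, whose number is the intersection number of the classes.*

**Lemma A.6.** *For every $t\ge1$ there are linear maps $\Gamma_1,\dots,\Gamma_6:\mathbb R^{4t}\to\mathbb R^{6t}$ with the following property. The number $N_t$ of $3t$-dimensional subspaces $\mathcal V\subset\mathbb R^{6t}$ satisfying*
$$\dim\Gamma_i^{-1}(\mathcal V)\ge2t\qquad(i=1,\dots,6) \tag{8}$$
*is finite and at least $(4/3)^{t^2}$.*

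*Proof.* We use standard facts about Schubert classes and Schur functions (Fulton, 1997). On the Grassmannian of $3t$-planes in $6t$-space, impose the conditions
$$\dim(\mathcal V\cap F_i)\ge t,\quad \dim F_i=3t\qquad(i=1,2,3),$$
$$\dim(\mathcal V\cap F_i)\ge2t,\quad \dim F_i=4t\qquad(i=4,5,6).$$
These are the Schubert conditions for the rectangular partitions $(t^t)$ and $(t^{2t})$. Their codimensions add up to $9t^2$, the dimension of the Grassmannian.

Choose real $F_i$ by Vakil's theorem, and let $\Gamma_i$ have image $F_i$. Its kernel has dimension $t$ for $i\le3$ and is zero otherwise. So the six conditions are equivalent to (8), and $N_t$ is their intersection number.

Let $\mathcal U$ be the irreducible representation of $GL_{3t}(\mathbb C)$ with highest weight $(t^t)$. The one with highest weight $(t^{2t})$ is $\mathcal U^*\otimes\det^t$. Hence $N_t$ is the multiplicity of $\det^{3t}$ in $\mathcal U^{\otimes3}\otimes(\mathcal U^*\otimes\det^t)^{\otimes3}$. Expand $s_{(t^t)}^3=\sum_\nu c_\nu s_\nu$ in Schur functions. Every partition that occurs has at most $3t$ rows, so Schur's lemma gives
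$$N_t=\sum_\nu c_\nu^2.$$

Put $b=3t^2$, and let $f^\nu$ be the number of standard tableaux of shape $\nu$. Let $h_t$ be the product of the hook lengths of the $t\times t$ square. Comparing coefficients of $x_1\cdots x_b$ and using the hook length formula gives $\sum_\nu c_\nu f^\nu=b!/h_t^3$. The mean hook length of the square is $t$, so $h_t\le t^{t^2}$. Since $\sum_{\nu\vdash b}(f^\nu)^2=b!$, the Cauchy–Schwarz inequality yields
$$N_t\ \ge\ \frac{b!}{h_t^6}\ \ge\ \frac{(3t^2/e)^{3t^2}}{t^{6t^2}}\ =\ \Big(\frac{27}{e^3}\Big)^{t^2}\ \ge\ \Big(\frac43\Big)^{t^2}.\qquad\blacksquare$$

Call a function of $S\in\operatorname{Inv}_m$ *elementary* if it has the form $\pm\langle M,SMS\rangle$. Real multiples of elementary functions are elementary. If $R=\iota^{\mathrm T}S\iota$ and $\tilde R=\tilde\iota^{\mathrm T}S\tilde\iota$ for fixed matrices $\iota,\tilde\iota$, then
$$\langle\Gamma,R\,\Gamma\tilde R\rangle=\langle M,SMS\rangle\qquad\text{with }M=\iota\Gamma\tilde\iota^{\mathrm T}. \tag{9}$$

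**Lemma A.7.** *Let $m=90t+1$. There are a sum $Q$ of $52$ elementary functions and symmetric matrices $A,B$ such that the family*
$$Q(S)+\langle A,S\rangle+\tau\langle B,S\rangle,\qquad S\in\operatorname{Inv}_m, \tag{10}$$
*with readout $S$, has an alternating $2N_t$-staircase on $J$.*

*Proof.* Partition the coordinates into $22$ groups, and name the diagonal blocks of $S$ as follows:

- a scalar $z$;
- blocks $R_0,R_0',R_0''$ of size $6t$;
- blocks $R_i,R_i',R_i''$ of size $4t$, for $i=1,\dots,6$.

Let $\Theta$ be a diagonal matrix that is constant on each group, with different values on different groups. Define
$$Q_0(S)=\|S\Theta-\Theta S\|^2+\sum_{i=0}^6\|R_i+R_i'-\sqrt2R_i''\|^2+\sum_{i=1}^6\langle\Gamma_i,(I-R_0)\Gamma_i(I+R_i)\rangle .$$
The diagonal blocks of $S$ have eigenvalues in $[-1,1]$, so every summand is nonnegative.

We determine the zero set $K$ of $Q_0$. The first term vanishes exactly when $S$ is block diagonal, in which case all the blocks are involutions. Squaring $R_i+R_i'=\sqrt2R_i''$ then shows that $R_i$ and $R_i'$ anticommute, so $\operatorname{tr}R_i=0$. Conversely, a traceless $R_i$ anticommutes with an involution $R_i'$ that exchanges its two eigenspaces, and $(R_i+R_i')/\sqrt2$ is then an involution.

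Thus the $+1$ eigenspace $\mathcal V$ of $R_0$ has dimension $3t$, and the $+1$ eigenspace $\mathcal V_i$ of $R_i$ has dimension $2t$ for $i\ge1$. The last sum vanishes exactly when $\Gamma_i\mathcal V_i\subset\mathcal V$ for all $i$. Consequently, on $K$ the pair $(R_0,z)$ takes exactly $2N_t$ values: $\mathcal V$ is any solution of (8), and $z=\pm1$ is free.

Choose a vector $\xi$ for which the $N_t$ values of $\xi^{\mathrm T}R_0\xi$ are distinct, and put
$$\ell(S)=c+\delta\,\xi^{\mathrm T}R_0\xi+\delta^2z.$$
For small $\delta>0$, the function $\ell$ takes exactly $2N_t$ values $\tau_1<\tau_2<\cdots$ on $K$. They all lie in $J$, and $z=(-1)^j$ at the $j$th one. For small $\gamma$, the sets $\{|\ell-\tau_j|<\gamma,\ |z-(-1)^j|<0.02\}$ form an alternating staircase for $(\ell-\tau)^2$ on $K$. By (4) and Lemma A.2, they also form one for $\varepsilon^{-1}Q_0+(\ell-\tau)^2$ on $\operatorname{Inv}_m$ when $\varepsilon$ is small.

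Up to a function of $\tau$, this last family has the form (10). Indeed, $\|S\Theta-\Theta S\|^2=2\|\Theta\|^2-2\langle\Theta,S\Theta S\rangle$ contributes one elementary function. By (9), the two sums in $Q_0$ contribute $42$ and $6$, and $\ell^2$ contributes $3$. All other terms are affine in $S$, and $\tau$ multiplies $S$ only in $-2\tau\ell$. ∎

**Lemma A.8.** *If $k\ge107(90t+1)$, then some pair model of size $k$ has an alternating $2N_t$-staircase on $J$.*

*Proof.* Take the family (10), and write $Q=\sum_{j=1}^{52}\pm\langle M_j,SM_jS\rangle$. Use $106$ blocks of size $m=90t+1$ and a last block of size $k-106m\ge m$. Choose the coefficients in (5) as follows, with all others zero.

- Set $M_{a,a+1}=\varepsilon^{-1/2}I_m$ for $a\le105$, and $B_{107}=-\varepsilon^{-1}I$.
- Set $M_{1,2j+1}=M_j$ if the $j$th sign is positive, and $M_{1,2j+2}=M_j$ if it is negative.
- Choose $M_{1,107}$ and $M_{2,107}$ with $M_{1,107}M_{1,107}^{\mathrm T}-M_{2,107}M_{2,107}^{\mathrm T}=A$.
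- Set $B_1=B$.

No pair of indices is used twice. Up to a function of $\tau$, the coefficient of $\varepsilon^{-1}$ in $\Phi_\tau$ is
$$\frac12\sum_{a\le105}\|S_a+S_{a+1}\|^2+\tau\operatorname{tr}(I-S_{107}).$$
This is nonnegative. It vanishes exactly when $S_a=(-1)^{a-1}S_1$ for $a\le106$ and $S_{107}=I$. On that set, the remaining terms of $\Phi_\tau$ equal (10) at $S=S_1$. By (4) and Lemma A.2, the pair model inherits the staircase for small $\varepsilon$, with the sets $O_j$ read as conditions on the first block. ∎

### A.4 Proof of Theorem 3.1

Let $t=\lfloor k/10^4\rfloor$. If $t\ge1$, then $107(90t+1)\le9737t\le k$. So Lemmas A.5, A.6 and A.8 give a pair model of size $k$ with an alternating $N$-staircase on $J=\alpha(\Lambda)$, where $N$ satisfies (3). For $\rho_{\mathcal X}=\rho_{\mathcal Y}=\rho$, Proposition A.4 transfers this staircase to $L_\lambda$, with autoencoder data $C=\Sigma$ arbitrarily close to $I$.

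**Larger representations.** Choose orthonormal bases in which $\rho_{\mathcal X}=\rho\oplus\rho'$ and $\rho_{\mathcal Y}=\rho\oplus\rho''$, and use the data $(\Sigma\oplus I,\ \Sigma\oplus0)$. The new loss is the old loss of the top left block of $W$, plus a nonnegative quadratic form in the other three blocks. The top left block has rank at most $r$, and every such block can be extended by zeros. Hence (S1) and (S2) still hold.

**Openness.** Along any sequence of data converging to the constructed data, the losses are eventually uniformly coercive and converge uniformly on bounded sets. Thus (C1) and (C2) hold. By Lemma A.2, the staircase persists on an open neighborhood $\mathcal O$. Fix any data in $\mathcal O$.

**Local minima.** By coercivity, $L_\lambda$ attains its minimum on $\{W\in\mathcal M_r:\sigma(W)\in\overline{O_j}\}$. The boundary of $O_j$ meets none of the disjoint open sets $O_i$. So (S1) forces this minimizer to have its readout in $O_j$, which makes it a local minimum in $\mathcal M_r$. The $N$ minima obtained in this way are distinct. This proves part 1.

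**Alternation.** By (S1), every global minimizer has its readout in some $O_j$. By (S2), at $\lambda_j$ its readout lies in $O_j$. In both constructions the alternating coordinate is a diagonal entry $2W_{ii}-1$ of the readout. Let $u$ and $v$ be the $i$th basis vectors, and list the $\lambda_j$ in increasing order. This proves part 2.

**Jumps.** Given a regularization path, let $\beta(\lambda)\in\{0,1\}$ be the value nearest to $u^{\mathrm T}\widehat W(\lambda)v$. By part 2 and Section 2.3, $\beta$ is constant near each $\lambda_j$, and $\beta(\lambda_j)\ne\beta(\lambda_{j+1})$. Hence $\beta$ fails to be locally constant at some point of each interval $(\lambda_j,\lambda_{j+1})$. At that point the path has a jump of size at least $0.98$. ∎

### A.5 Proof of Theorem 3.4

Parametrize $\mathcal M_r$ by $W(\theta)=W_2W_1$ with $\theta\in\mathbb R^{d_\theta}$. Then $L_\lambda(W(\theta))$ is a polynomial of degree at most five in $(\lambda,\theta)$.

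**Part 1.** Define the planar sets
$$\mathcal A=\{(\lambda,y):\exists\,\theta,\theta'\ \ L_\lambda(W(\theta))\le y,\ L_\lambda(W(\theta'))\le y,\ \|W(\theta)-W(\theta')\|^2>0\},$$
$$\mathcal B=\{(\lambda,y):\exists\,\theta\ \ L_\lambda(W(\theta))<y\}.$$
A value $\lambda>0$ is a tie exactly when $(\lambda,y)\in\mathcal A\setminus\mathcal B$ for some $y$.

We use quantifier elimination in the following form (Basu et al., 2006, Theorem 14.16). Consider a formula with one block of $l$ existential quantifiers, a bounded number of free variables, and $s$ polynomials of degree at most $b\ge2$. It is equivalent to a quantifier-free formula with $(sb)^{O(l)}$ polynomials of degree $b^{O(l)}$.

It follows that $\mathcal A$ and $\mathcal B$ are described by $2^{O(d_\theta)}$ polynomials of degree $2^{O(d_\theta)}$. Eliminating the single variable $y$ preserves these bounds. The set of ties is therefore described by univariate polynomials with $2^{O(d_\theta)}$ roots in total. This proves the first assertion.

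For fixed $\Sigma$ and $\lambda$, the optimal value is a finite concave function of $C$. For every minimizer $W$, the matrix $-2W$ is a supergradient of this function. The minimizer is thus unique wherever the function is differentiable, which holds for almost every $C$. By Fubini's theorem, for generic data the set of ties has measure zero. It then contains no interval, so it is finite.

**Part 2.** Fix $\Sigma$ and $\lambda$. By Sard's theorem, adding a generic linear function to a smooth function on a submanifold makes it a Morse function. So for generic $C$, the loss has countably many critical points on each manifold of matrices of fixed rank.

Every local minimum in $\mathcal M_r$ is the image of a critical parameter $\theta$. The critical parameters are defined by equations of degree at most three, so they form at most $3\cdot5^{d_\theta-1}$ connected components (Milnor, 1964).

At a critical parameter, $\nabla L_\lambda(W)W^{\mathrm T}=0$ and $W^{\mathrm T}\nabla L_\lambda(W)=0$. Hence $W$ is critical on the manifold of matrices of its own rank. Each component therefore has a countable connected image, which is a single point. The bound follows. ∎

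### A.6 Proof of Proposition 3.6

Let $\overline\Sigma$ and $\overline C$ be the block diagonal parts of $\Sigma$ and $C$. The augmented loss is
$$\operatorname{tr}(W\overline\Sigma W^{\mathrm T})-2\langle\overline C,W\rangle=\|\widetilde W-Z\|^2+\text{const},$$
where $\widetilde W=W\overline\Sigma^{1/2}$ and $Z=\overline C\,\overline\Sigma^{-1/2}=\operatorname{diag}(Z_+,Z_-)$. The equivariant maps are the block diagonal ones, and on them this loss agrees with $L_0$. The change of variables preserves both rank and block structure.

For generic data, $Z$ has $2r$ distinct positive singular values. For a target with distinct positive singular values, the truncated singular value decomposition is the only local minimum of the distance over matrices of bounded rank (Trager et al., 2020, Theorem 28). The truncation of $Z$ is block diagonal. It is therefore both the unique local minimum for augmentation and the global minimizer for hard-wiring.

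At a hard-wired local minimum, the ranks of the two blocks add up to $r$. Otherwise, a small rank-one change in one block would lower the loss. Near a point with block ranks $(j,r-j)$, the feasible set is the product $\mathcal M_j\times\mathcal M_{r-j}$. Applying the same theorem to $Z_+$ and $Z_-$ gives exactly one local minimum for each $j=0,\dots,r$. ∎
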